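# On the best possible deviation bounds for covariance estimation in a spatial semi-functional linear regression model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far a deviation bound of Bouka, Pambo Bello and Nkiet for covariance operators can be improved. Bounded stationary curves are observed on a cube of $N$ sites of $\mathbb Z^d$, with mixing coefficients $O(t^{-\theta})$ and $q=\theta/d>1$. Under their one-site mixing condition, the minimax probability of an error larger than $\tau$ has order $(N\tau^2)^{-q}$, for $\tau$ between $N^{-1/2}$ and a small constant. The empirical operator attains this order. If mixing also holds for pairs of sites, and $\tau\ge N^{-1/2+a}$ for a fixed $a>0$, the worst-case order is $N^{-q}\tau^{-q-1}$ for the empirical operator, but $N^{-q}\tau^{-(2q+1)/(q+1)}$ for the best estimator. We also treat the cross-covariance with the response and, under one-site mixing and outside one critical moment order, unbounded curves.

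**Key words:** Functional data; Mixing random field; Covariance operator; Minimax lower bound; Median of means.

## 1 Introduction

Estimators in functional linear regression are usually built from empirical covariance operators. This is the case in the model with derivatives of Mas and Pumo [14], and in its spatial semi-functional extension by Bouka, Pambo Bello and Nkiet [3]. Theorem 1 of [3] bounds the probability that such an operator deviates from its mean by a fixed amount by $O(\log N/N)$. It assumes bounded curves, geometrically decreasing eigenvalues, and $\alpha_{1,\infty}(t)=O(t^{-\theta})$ with $\theta>2d$. The coefficient $\alpha_{1,\infty}$ compares a single site with all distant sites.

For real sequences, the deviations of sums are well understood. Fuk–Nagaev inequalities are known under strong mixing [17] and under conditions involving a few future variables [7, 8], and their polynomial term is sharp [6]. For bounded real fields, Dedecker's moment inequality [5] gives, under one-site mixing, the bound $O(N^{-\theta/d})$ at a fixed level $\tau$ and the bound $O((N\tau^2)^{-q'})$ for each $q'<\theta/d$. Upper bounds for dependent Hilbert-valued data appear in [12, 15, 16], and for the median of means of a mixing sequence in [13]. The confidence that an arbitrary estimator can reach is studied for independent data in [10]. We know of no matching bounds for this last question on polynomially mixing fields.

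Let $G=L^2[0,1]$ and $H=\{x\in G:x'\in G\}$, with $\langle x,y\rangle_H=\langle x,y\rangle_G+\langle x',y'\rangle_G$. We consider the model of [3] on a cube:
$$
Y_i=\langle\phi,X_i\rangle_H+\langle\gamma,X_i'\rangle_G+r\Big(\frac{i}{n+1}\Big)+\epsilon_i,\qquad i\in\mathcal I_n=\{1,\dots,n\}^d, \tag{1}
$$
where $d\ge1$ and $N=n^d$. Suppose that the curves are bounded and stationary, and that $q=\theta/d>1$. Let $\tau$ lie between $N^{-1/2+a}$, for a fixed $a>0$, and a small constant. We show that the worst-case probability of an error larger than $\tau$ in a covariance operator has the following order.

| Mixing assumed for | Empirical operator | Best estimator |
|---|---|---|
| one site, as in [3] | $N^{-q}\tau^{-2q}$ | $N^{-q}\tau^{-2q}$ |
| two sites, or any larger fixed number | $N^{-q}\tau^{-q-1}$ | $N^{-q}\tau^{-(2q+1)/(q+1)}$ |

The exponent $q+1$ is the one known for sequences. Our main results are the two entries in the last column. Under the condition of [3], no estimator satisfies a Fuk–Nagaev inequality. With one more site in the mixing condition, the empirical operator satisfies it, and is then suboptimal by a power of $\tau$.

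Section 2 defines the estimators, and Section 3 gives the assumptions and results. Section 4 discusses them. The proofs are in Section 5.

## 2 Estimation

Let $D:H\to G$ be differentiation, so that $\|D\|\le1$. The functional part of (1) equals $\langle b,X_i\rangle_H$, where $b=\phi+D^*\gamma$. Theorem 1 of [3] concerns four *covariance operators*,
$$
\Gamma=\mathbb E(X_i\otimes X_i),\qquad \Gamma'=\Gamma D^*,\qquad \Gamma'^*=D\Gamma,\qquad \Gamma''=D\Gamma D^*,
$$
and two *cross-covariances*, $\Delta=\mathbb E(Y_iX_i)=\Gamma b$ and $\Delta'=D\Delta$. We write $\Lambda$ for any of these six parameters and $\Lambda_n$ for its empirical average over $\mathcal I_n$. (In [3] the cross-covariances are averaged over a cube of side $n-1$, which changes no order.) Errors are measured in the operator norm, or in the norm of $H$ or $G$.

For $J\subset\mathcal I_n$, put $\Gamma_J=|J|^{-1}\sum_{i\in J}X_i\otimes X_i$. If $\Lambda$ is a covariance operator, $\widetilde\Lambda_J$ is obtained by replacing $\Gamma$ with $\Gamma_J$. For the cross-covariances, let $\widehat b_J$ be the minimizer of smallest norm of
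$$
L_J(x)=\frac1{|J|}\sum_{i\in J}\log\cosh\big(Y_i-\langle x,X_i\rangle_H\big),\qquad \|x\|_H\le2,
$$
and put $\widetilde\Delta_J=\Gamma_J\widehat b_J$ and $\widetilde\Delta'_J=D\widetilde\Delta_J$. We write $\widetilde\Lambda_n$ when $J=\mathcal I_n$. Thus $\widetilde\Lambda_n=\Lambda_n$ for the covariance operators.

Next, let $K$ be the $d$-th power of a positive integer not exceeding $n/2$, and let $\ell=\lfloor n/(2K^{1/d})\rfloor$. Compute $\widetilde\Lambda_Q$ on each of the $K$ cubes
$$
Q=2\ell z+\{1,\dots,\ell\}^d,\qquad z\in\{0,\dots,K^{1/d}-1\}^d .
$$
Around each of these estimates, take the smallest closed ball that contains more than half of them. The estimator $\Lambda_n^{(K)}$ is the estimate whose ball is smallest, ties being broken by a fixed order. This is the Nemirovski–Yudin median, in the form given in [11].

Finally, for a covariance operator, $\Lambda_{n,T}$ denotes $\Lambda_n$ with the terms for which $\|X_i\|_H^2>T$ replaced by zero.

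## 3 Assumptions and results

Distances on $\mathbb Z^d$ are taken in the maximum norm. Put $Z_i=(X_i,\epsilon_i)$. At an observed site it generates the same $\sigma$-field as $(X_i,Y_i,X_i')$. With $\alpha(\mathcal A,\mathcal B)=\sup_{U\in\mathcal A,\,U'\in\mathcal B}|\mathbb P(U\cap U')-\mathbb P(U)\mathbb P(U')|$, define
$$
\alpha_{j,\infty}(t)=\sup\big\{\alpha(\sigma(Z_F),\sigma(Z_E)):\ |F|\le j,\ \operatorname{dist}(F,E)\ge t\big\}.
$$
Fix $A>0$ and $\theta>d$, and put
$$
q=\frac\theta d,\qquad \kappa=\frac{2q+1}{q+1}.
$$

**Assumption 1.** The fields $(X_i)$ and $(\epsilon_i)$ are centered, strictly stationary and independent of each other. Moreover $\mathbb E\epsilon_i^2\le1$, $\|b\|_H\le1$ and $\sup|r|\le1$.

**Assumption 2.** $\|X_i\|_H\le1$ almost surely.

**Assumption 3 (of order $k$, where $1\le k\le\infty$).** $\alpha_{j,\infty}(t)\le Ajt^{-\theta}$ for all $t\ge1$ and all finite $j\le k$.

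Let $\mathcal P_k$ be the class of models satisfying these assumptions, and put
$$
R_k(\widehat\Lambda,\tau)=\sup_{\mathcal P_k}\mathbb P\big(\|\widehat\Lambda-\Lambda\|>\tau\big),\qquad R_k^*(\tau)=\inf_{\widehat\Lambda}R_k(\widehat\Lambda,\tau).
$$
The infimum is over all estimators based on $(X_i,Y_i)_{i\in\mathcal I_n}$. They may depend on $\tau$.

**Remark 1.** Order $1$ is the mixing condition of [3]. Order $\infty$ bounds the dependence between any two sets by $A\min(|E|,|F|)\operatorname{dist}(E,F)^{-\theta}$, a standard condition in spatial nonparametric statistics [18]. Our upper bounds require nothing of the eigenvalues. The bounded models in our lower bounds satisfy the other hypotheses of [3, Theorem 1] on the operators and slopes: $\Gamma$ and $\Gamma''$ are injective with geometrically decreasing eigenvalues, $\phi$ is an eigenfunction of $\Gamma$, and $\gamma=0$.

Unless stated otherwise, the positive constants $c$, $C$, $\tau_0$ and those implied by $\asymp$ depend only on $d$, $\theta$ and $A$.

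**Theorem 1.** *Let $\theta>d$ and $N^{-1/2}\le\tau\le\tau_0$.*

*(i) For each of the six parameters,*
$$
R_1^*(\tau)\asymp R_1(\widetilde\Lambda_n,\tau)\asymp(N\tau^2)^{-q}.
$$

*(ii) For the two cross-covariances and every $1\le k\le\infty$, we have $R_k(\Lambda_n,\tau)\asymp(N\tau^2)^{-1}$.*

At a fixed level, the bound $\log N/N$ of [3] therefore improves to $N^{-\theta/d}$ for the covariance operators. For the empirical cross-covariances, only the logarithm can be removed uniformly over the class, and reaching $N^{-\theta/d}$ requires another estimator.

We now assume mixing for at least two sites.

**Theorem 2.** *Let $\theta>d$, $2\le k\le\infty$ and $N^{-1/2}\le\tau\le\tau_0$. For each covariance operator,*
$$
c\big(e^{-CN\tau^2}+N^{-q}\tau^{-q-1}\big)\le R_k(\Lambda_n,\tau)\le C\big(e^{-cN\tau^2}+N^{-q}\tau^{-q-1}\big).
$$

**Theorem 3.** *Let $\theta>d$, $2\le k\le\infty$ and $N^{-1/2}\le\tau\le\tau_0$. For each of the six parameters and each $K$ as in Section 2,*
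$$
R_k(\Lambda_n^{(K)},\tau)\le\Big(\frac{CK}{N\tau^2}\Big)^{K/4}+C\Big(\frac KN\Big)^q\tau^{-\kappa}. \tag{2}
$$
*Moreover,*
$$
c\big(e^{-CN\tau^2}+N^{-q}\tau^{-\kappa}\big)\le R_k^*(\tau)\le C\big(e^{-cN\tau^2}+(\log N)^qN^{-q}\tau^{-\kappa}\big). \tag{3}
$$
*If also $\tau\ge N^{-1/2+a}$ with $a>0$, then*
$$
R_k^*(\tau)\asymp N^{-q}\tau^{-\kappa},
$$
*with constants depending on $a$ as well. For large $n$, this order is attained with a fixed $K$.*

The bound in [3] concerns a fixed model and a fixed level. The order $N^{-\theta/d}$ cannot be improved in that sense either.

**Proposition 1.** *Let $\theta>d$. There is a model in $\mathcal P_\infty$, not depending on $n$, with the following property. If $\widehat\Lambda_n$ is consistent in every model of $\mathcal P_\infty$ with independent observations, then under this model*
$$
\liminf_{n\to\infty}N^{q}\,\mathbb P\big(\|\widehat\Lambda_n-\Lambda\|>1/20\big)>0 .
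$$

Remark 1 of [3] suggests replacing boundedness by an eighth moment. The last theorem shows what a moment condition allows.

**Theorem 4.** *Let $\theta>d$ and $N^{-1/2}\le\tau\le\tau_0$. Replace Assumption 2 by $\mathbb E\|X_i\|_H^\nu\le1$, where $\nu>2$ and $\nu\ne4q/(q-1)$. Then, for each covariance operator and with constants depending on $\nu$ as well,*
$$
R_1^*(\tau)\asymp\min\Big\{1,\ N^{-q}\,\tau^{-\max\{2q,\ \nu(q+1)/(\nu-2)\}}\Big\}.
$$
*This order is attained by $\Lambda_{n,T}$ with $T=(2/\tau)^{2/(\nu-2)}$.*

**Remark 2.** For $\nu=8$, the order is that of bounded curves if $\theta>2d$, and the exponent of $1/\tau$ is strictly larger if $d<\theta<2d$. The condition $\theta>2d$ of [3] is thus the threshold for eighth moments.

## 4 Discussion

One-site mixing allows large regions in which each curve has the usual law but neighbouring curves are strongly dependent. The same feature explains why the central limit theorem under this condition gives a mixture of normal laws [4]. In the example for Theorem 1, the sample falls in such a region with probability of order $(N\tau^2)^{-q}$. It then contains only about $\tau^{-2}$ independent values of the relevant coordinate.

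Two-site mixing makes these regions much rarer. In the example for Theorem 3, a rare region has a background that is biased by about $\tau$. Wide, shallow patches cancel the bias on average, and the sample misses all of them with probability bounded below. Narrow patches would be deep enough to create strong correlations between pairs of sites, while very wide patches would make a single site too predictable from afar. Balancing these two constraints gives $\kappa$.

We do not know whether the logarithm in (3) is needed when $\tau=N^{-1/2+o(1)}$. We have not treated $\theta\le d$ or the critical moment order in Theorem 4. For $d=1$, we make no claim that the lower bounds persist under Rosenblatt's condition between the whole past and the whole future.

## 5 Proofs

### 5.1 Technical lemmas

**Lemma 1** (Dehling and Philipp [9, Lemma 2.2]). *If $U$ and $U'$ are bounded random elements of a separable Hilbert space, then*
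$$
|\mathbb E\langle U,U'\rangle-\langle\mathbb EU,\mathbb EU'\rangle|\le10\,\alpha(\sigma(U),\sigma(U'))\,\|U\|_\infty\|U'\|_\infty .
$$

In Lemmas 2 and 3, $I$ is any set of $V$ sites. Each $\xi_i$ is a centered function of $Z_i$ with values in a separable Hilbert space, and $\|\xi_i\|\le1$. We put $S_J=\sum_{i\in J}\xi_i$. Since $\theta>d$, Lemma 1 gives
$$
\mathbb E\|S_J\|^2\le C|J|. \tag{4}
$$
Let $\Pi_y$ be the projection onto the closed ball of radius $y$ about $0$. Both $\Pi_y$ and $\mathrm{Id}-\Pi_y$ are $1$-Lipschitz.

The next two proofs expand $\mathbb E\langle S,\Phi(S)\rangle$ as in Stein's method (see [2]), and then iterate over levels as in good-$\lambda$ arguments. Removing sites in order of distance is a device of [5, 17].

**Lemma 2.** *Suppose that Assumption 3 holds with $k=1$ and that $\mathbb E\|\xi_i\|\le p\le1$ for all $i$. Then, for $0<y\le pV$,*
$$
\mathbb P(\|S_I\|>y)\le Cp^{q-1}(V/y^2)^q .
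$$

*Proof.* Put $\pi(y)=\max_{J\subset I}\mathbb P(\|S_J\|>y)$. Let $y\ge2^{d+1}$ and $\Phi=\mathrm{Id}-\Pi_{2y}$. Then $\langle x,\Phi(x)\rangle\ge8y^2\mathbf 1\{\|x\|>4y\}$.

Fix $J\subset I$ and $i\in J$. Order $J$ by nondecreasing distance from $i$, and let $J_{ij}$ be the set of sites that come after $j$. Then
$$
\Phi(S_J)=\sum_{j\in J}U_{ij},\qquad U_{ij}=\Phi(S_{J_{ij}}+\xi_j)-\Phi(S_{J_{ij}}).
$$
We have $\|U_{ij}\|\le\|\xi_j\|$, and $U_{ij}$ depends only on sites at distance at least $\|i-j\|$ from $i$.

Let $m=\lfloor(y/2)^{1/d}/2\rfloor\ge1$. At most $y/2$ sites lie at distance less than $m$ from $j$. Delete them from $J_{ij}$ to obtain $J'$. If $U_{ij}\neq0$, then $\|S_{J'}\|>y$. By Lemma 1,
$$
\mathbb E\|U_{ij}\|\le\mathbb E\big[\|\xi_j\|\mathbf 1\{\|S_{J'}\|>y\}\big]\le p\,\pi(y)+Cy^{-q}=:v .
$$
A second use of Lemma 1 gives $|\mathbb E\langle\xi_i,U_{ij}\rangle|\le\min\{v,10A\|i-j\|^{-\theta}\}$, where the minimum is $v$ if $j=i$. As $v\le C$, the sum over $j$ is at most $Cv^{1-1/q}$. Summing over $i$ and maximizing over $J$, we obtain
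$$
\pi(4y)\le\frac{CV}{y^2}\big(p\,\pi(y)+y^{-q}\big)^{1-1/q}. \tag{5}
$$

Put $f(y)=p^{q-1}(V/y^2)^q$. For $y\le pV$ we have $pf(y)\ge y^{-q}$. In this range, $\pi(y)\le Mf(y)$ therefore holds for $y\le2^{d+3}$ if $M$ is a large constant. If it holds at some $y\in[2^{d+1},pV]$, then (5) gives
$$
\pi(4y)\le C16^q(2M)^{1-1/q}f(4y)\le Mf(4y)
$$
for $M$ large enough. Induction completes the proof. ∎

**Lemma 3.** *Suppose that Assumption 3 holds with $k=2$.*

*(a) For all $y>0$, $\ \mathbb P(\|S_I\|>y)\le2e^{-cy^2/V}+CVy^{-q-1}$.*

*(b) Let $I$ be a cube of side $\ell$, and let the event $\mathcal E$ depend only on sites at distance at least $\ell$ from $I$. For all $t>0$,*
$$
\mathbb P\big(\{\|S_I\|>Vt\}\cap\mathcal E\big)\le\frac{C}{Vt^2}\,\mathbb P(\mathcal E)+CV^{-q}t^{-\kappa}.
$$

*Proof.* Cut $I$ into cells $Q$ by a grid of mesh $m$. Write $S=S_I$, and let $S^Q$ be the sum that omits $Q$ and all adjacent cells. It omits at most $3^d$ cells and depends only on sites at distance at least $m$ from $Q$.

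Let $\Phi$ be $2$-Lipschitz with $\|\Phi\|\le h$, and let $\mathcal E$ depend only on sites at distance at least $m$ from $I$. Suppose that, outside an event $\mathcal E'$, we have $\Phi(S)=\Phi(S^Q)$ for every $Q$. Write
$$
\langle S,\Phi(S)\rangle=\sum_Q\langle S_Q,\Phi(S)-\Phi(S^Q)\rangle+\sum_Q\sum_{i\in Q}\langle\xi_i,\Phi(S^Q)\rangle .
$$
Use $2\|S_Q\|\|S_{Q'}\|\le\|S_Q\|^2+\|S_{Q'}\|^2$ in the first sum and Lemma 1 in the second. This gives
$$
\mathbb E\big[\langle S,\Phi(S)\rangle\mathbf 1_{\mathcal E}\big]\le C\sum_Q\mathbb E\big[\|S_Q\|^2\mathbf 1_{\mathcal E\cap\mathcal E'}\big]+CVhm^{-\theta}. \tag{6}
$$
If an event $\mathcal D$ depends only on sites at distance at least $m'$ from $Q$, we may apply Lemma 1 to each $\langle\xi_i,\xi_j\rangle$ and $\mathbf 1_{\mathcal D}$. Together with (4), this gives
$$
\mathbb E\big[\|S_Q\|^2\mathbf 1_{\mathcal D}\big]\le C|Q|\,\mathbb P(\mathcal D)+C|Q|^2(m')^{-\theta}. \tag{7}
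$$
This is the only use of two-site mixing.

(a) We may assume $y\le V$. Now put $\pi(x)=\mathbb P(\|S\|>x)$. For $x>0$ and $h\ge3^d$, take $\Phi=\Pi_{x+h}-\Pi_x$, $m=\lfloor h^{1/d}/3\rfloor$, and $\mathcal E$ the sure event. Then $\langle S,\Phi(S)\rangle\ge xh\mathbf 1\{\|S\|>x+h\}$ and $\|S-S^Q\|\le h$. We can take
$$
\mathcal E'=\{\|S\|>x-h\}\subset\{\|S^Q\|>x-2h\}\subset\{\|S\|>x-3h\}.
$$
Apply (6), and then (7) to the middle event with $m'=m$. We obtain
$$
\pi(x+h)\le\frac{C_1V}{xh}\,\pi(x-3h)+\frac{C_1V}{x}\,h^{-q}. \tag{8}
$$
Let $L=\max(4C_1,3^d)$ and $j_*=\lfloor y^2/(16LV)\rfloor$. Define
$$
h_j=\max\Big\{\frac{y}{32j^2},\frac{LV}{y}\Big\},\qquad y_0=y,\qquad y_j=y_{j-1}-4h_j .
$$
For $j\le j_*$ we have $h_j\ge3^d$ and $y_j\ge y/2$. With $h=h_j$ and $x=y_{j-1}-h_j$, inequality (8) gives
$$
\pi(y_{j-1})\le\tfrac12\pi(y_j)+Cj^{2q}Vy^{-q-1}.
$$
Since $\sum_j2^{-j}j^{2q}<\infty$, it follows that $\pi(y)\le2^{-j_*}+CVy^{-q-1}$.

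(b) We may assume $V^{-1/2}\le t\le1$. Take $\Phi=\Pi_{Vt}$, $\mathcal E'$ the sure event, and $m=\lceil\ell t^{1/(\theta+d)}\rceil\le\ell$. Then $m^d\asymp Vt^{1/(q+1)}$. By (6), and (7) with $m'=\ell$,
$$
V^2t^2\,\mathbb P\big(\{\|S\|>Vt\}\cap\mathcal E\big)\le CV\,\mathbb P(\mathcal E)+CVm^dV^{-q}+CV^2tm^{-\theta}.
$$
After division by $V^2t^2$, each of the last two terms has order $V^{-q}t^{-\kappa}$. ∎

The next lemma reduces all six estimators to bounded averages. It uses the self-concordance of $\log\cosh$, as in [1].

**Lemma 4.** *Under Assumptions 1 and 2, there are $\xi_i$ as above such that $\|\widetilde\Lambda_J-\Lambda\|\le C\|S_J\|/|J|$ for all six parameters and all nonempty $J\subset\mathcal I_n$.*

*Proof.* Put $\zeta_i=r(i/(n+1))+\epsilon_i$ and $w_i=\tanh'(\zeta_i)$. Define
$$
\xi_i=\tfrac13\big(X_i\otimes X_i-\Gamma,\ \ \tanh(\zeta_i)X_i,\ \ w_iX_i\otimes X_i-(\mathbb Ew_i)\Gamma\big),
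$$
with the Hilbert–Schmidt norm on the operator components. Then $\|\xi_i\|\le1$. Also $\mathbb E\xi_i=0$, because $X_i$ is centered and independent of $\zeta_i$. The claim for the covariance operators is immediate.

Put $u=\widehat b_J-b$, so that $\|u\|\le3$. Let
$$
g=\nabla L_J(b)=-\frac1{|J|}\sum_{i\in J}\tanh(\zeta_i)X_i,\qquad \widehat g=\nabla L_J(\widehat b_J),\qquad W=\frac1{|J|}\sum_{i\in J}w_iX_i\otimes X_i .
$$
Since $|\tanh''|\le2\tanh'$, we have $e^{-6}w_i\le\tanh'(\zeta_i-t)\le e^6w_i$ for $|t|\le3$. Taylor's formula gives
$$
\langle\widehat g-g,u\rangle\ge c\langle Wu,u\rangle,\qquad \|\widehat g-g-Wu\|\le C\langle Wu,u\rangle .
$$
The unit ball about $b$ is feasible, so the first-order condition at $\widehat b_J$ gives $\|\widehat g\|+\langle\widehat g,u\rangle\le0$. Hence $\|\widehat g\|+c\langle Wu,u\rangle\le3\|g\|$, and therefore $\|Wu\|\le C\|g\|$.

Now $\mathbb EW=\bar w\Gamma$, where $\bar w\ge\frac34\tanh'(3)$ by Chebyshev's inequality. Thus $\|\Gamma u\|\le C(\|g\|+\|W-\mathbb EW\|)$. The claim follows from $\widetilde\Delta_J-\Delta=(\Gamma_J-\Gamma)\widehat b_J+\Gamma u$ and $\|D\|\le1$. ∎

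The last lemma places an exceptional field on rare large regions. A field is *$m$-dependent* if its restrictions to sets at distance greater than $m$ are independent. We write $\mathrm{Ber}(\mu)^F$ for the product Bernoulli law on $F$.

**Lemma 5.** *Let $B^*$ be a stationary, $2m$-dependent, $\{0,1\}$-valued field with mean $\mu$, where $1\le m\le n$. Suppose that, for all finite $F$ with $|F|\le k$,*
$$
\mathbb E\,d_{TV}\big(\mathcal L(B_F^*\mid B^*_{F^c}),\mathrm{Ber}(\mu)^F\big)\le u|F|,\qquad d_{TV}\big(\mathcal L(B_F^*),\mathrm{Ber}(\mu)^F\big)\le w|F| .
$$
*Let $0<\delta\le1$ satisfy $\delta u\le A(2m)^{-\theta}$ and $\delta w\le A(2n)^{-\theta}$. Then there is a stationary, $2n$-dependent, $\{0,1\}$-valued field $B$ with mean $\mu$ that satisfies Assumption 3 of order $k$, and*
$$
\mathcal L(B_{\mathcal I_n})\ge c\,\delta\,\mathcal L(B^*_{\mathcal I_n}).
$$

*Proof.* Mark sites independently with probability $\delta(2n+1)^{-d}$, and let $\mathcal R$ be the set of sites within distance $n$ of a mark. Let $B^0$ be an i.i.d. $\mathrm{Ber}(\mu)$ field, with $\mathcal R$, $B^0$ and $B^*$ independent. Put $B=B^*$ on $\mathcal R$ and $B=B^0$ elsewhere.

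This field is stationary and $2n$-dependent, has mean $\mu$, and $\mathbb P(i\in\mathcal R)\le\delta$. A mark in $\mathcal I_n$ forces $\mathcal I_n\subset\mathcal R$, and occurs with probability at least $c\delta$. This proves the last assertion.

Let $\operatorname{dist}(F,E)=t\ge1$ and $\mathcal G=\sigma(\mathcal R,B_E^*,B_E^0)$. For $U\subset\{0,1\}^F$ and $\mathcal E\in\mathcal G$,
$$
\operatorname{Cov}(\mathbf 1\{B_F\in U\},\mathbf 1_{\mathcal E})=\mathbb E\big[\big(\mathbb P(B_F\in U\mid\mathcal G)-\mathrm{Ber}(\mu)^F(U)\big)\big(\mathbf 1_{\mathcal E}-\mathbb P(\mathcal E)\big)\big].
$$
So the mixing coefficient is at most $\mathbb E\,d_{TV}(\mathcal L(B_F\mid\mathcal G),\mathrm{Ber}(\mu)^F)$. Given $\mathcal G$, the coordinates in $F\setminus\mathcal R$ are i.i.d. $\mathrm{Ber}(\mu)$ and independent of the others. By convexity, the expectation is at most $u\,\mathbb E|F\cap\mathcal R|\le\delta u|F|$. If $t>2m$, it is at most $\delta w|F|$. If $t>2n$, the coefficient vanishes. In each range it is at most $A|F|t^{-\theta}$. ∎

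### 5.2 A reduction for the lower bounds

Let $e_l$, $l\ge0$, be the functions $\cos(l\pi t)$ normalized in $H$. They form an orthonormal basis of $H$. For $l\geq1$ we have $De_l=d_lf_l$, where $(f_l)$ is an orthonormal basis of $G$ and $d_l^2=l^2\pi^2/(1+l^2\pi^2)$.

Given $T\ge1$ and a stationary $\{0,1\}$-valued field $B$ with mean $\mu>0$, put
$$
X_i=\tfrac12\sqrt{TB_i}\,\rho_{i1}e_1+\sum_{l\ne1}2^{-l-1}\rho_{il}e_l,\qquad \phi=e_1,\quad\gamma=0,\quad r=0. \tag{9}
$$
Here the $\rho_{il}$ are independent uniform signs, independent of $B$. Unless stated otherwise, $T=1$ and the errors are i.i.d. standard normal.

We have $\|X_i\|_H^2\le TB_i/4+1/3$. The mixing coefficients of $Z$ are at most those of $B$. Indeed, by conditioning on $B$, the covariance of two events on disjoint sets $F$ and $E$ equals that of two $[0,1]$-valued functions of $B_F$ and $B_E$.

The operator $\Gamma$ is diagonal in $(e_l)$, with $\Gamma e_1=(T\mu/4)e_1$, and $d_1^2/4>1/5$. So two fields whose means differ by at least $10\tau/T$ give values of $\Lambda$ more than $2\tau$ apart, for each of the six parameters. Let $P$ and $P'$ be their laws on $\mathcal I_n$. The data are produced from $B_{\mathcal I_n}$ by the same randomization in both cases. Hence every estimator satisfies, in one of the two models,
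$$
\mathbb P\big(\|\widehat\Lambda-\Lambda\|>\tau\big)\ge\tfrac12\int\min(dP,dP'). \tag{10}
$$
We also use $\int\min(dP,dP')\ge\frac12e^{-\mathrm{KL}(P',P)}$ [19, Lemma 2.6], and $\mathrm{KL}(\mathrm{Ber}(\mu'),\mathrm{Ber}(\mu))\le(\mu'-\mu)^2/(\mu(1-\mu))$. For i.i.d. fields with means $1/4$ and $1/4+10\tau$, these give
$$
R_k^*(\tau)\ge\tfrac14e^{-CN\tau^2}\qquad(1\le k\le\infty). \tag{11}
$$

### 5.3 Proof of Theorem 1

(i) The upper bound follows from Lemma 4 and Lemma 2 with $p=1$.

We prove the lower bound in a form that also serves for Theorem 4. Let $s>1$ and $1\le T\le(40\tau)^{-1/(s-1)}$. Put
$$
\mu_0=T^{-s}/4,\qquad \mu_1=\mu_0+10\tau/T\le2\mu_0,\qquad m=\lceil(N\tau^2T^{s-2})^{1/d}\rceil\le n .
$$
For $\mu\in\{\mu_0,\mu_1\}$, give each site a uniform label in $[0,1]$ and a $\mathrm{Ber}(\mu)$ colour, all independent. Let $B_i^*$ be the colour of the site with the largest label within distance $m$ of $i$. This field is stationary and $2m$-dependent, with mean $\mu$.

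If the colour of $z$ is used, then $z$ has the largest label in one of the $2^d$ cubes of side $m+1$ that have $z$ as a vertex. The expected number of sites whose colours are used in $\mathcal I_n$ is therefore at most $(3n)^d2^dm^{-d}$. Conditioning on the labels shows that the divergence between the two laws of $B^*_{\mathcal I_n}$ is at most
$$
CNm^{-d}\,\frac{(\tau/T)^2}{\mu_0}\le C .
$$

Lemma 5 applies to both fields with $k=1$, $u=T^{-s}\ge2\mu$, $w=0$ and $\delta=\min\{1,AT^s(2m)^{-\theta}\}$. The resulting laws satisfy $\int\min(dP,dP')\ge c\delta$. By (10), every estimator has, in one of the two models, an error probability of at least
$$
c\min\big\{1,\ T^{\chi}(N\tau^2)^{-q}\big\},\qquad \chi=2q-s(q-1). \tag{12}
$$
Taking $T=1$ proves (i).

(ii) We have $\Delta_n-\Delta=(\Gamma_n-\Gamma)b+N^{-1}\sum_i\zeta_iX_i$, with $\zeta_i$ as in Lemma 4. By independence and Lemma 1,
$$
\mathbb E\Big\|\sum_i\zeta_iX_i\Big\|^2\le2\sum_{i,j}|\mathbb E\langle X_i,X_j\rangle|\le CN .
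$$
The upper bound follows from (4) and Chebyshev's inequality.

For the lower bound, take $B\equiv1$ in (9). Let the errors be i.i.d., equal to each of $\pm3N\tau$ with probability $\frac12(3N\tau)^{-2}$, and zero otherwise. With probability at least $c/(N\tau^2)$, exactly one error in the sample is nonzero. In that case $|\langle\Delta_n-\Delta,e_1\rangle_H|=3\tau/2$ and $|\langle\Delta_n'-\Delta',f_1\rangle_G|=3d_1\tau/2>\tau$. ∎

### 5.4 Proofs of Theorem 2 and Proposition 1

The upper bound in Theorem 2 follows from Lemmas 3(a) and 4. The exponential term in the lower bound is (11).

Let $c_0=\min(A,1/4)$. Independently for all $m\ge1$, declare each lattice cube of side $m$ present with probability $c_0m^{-\theta-d-1}$. Let $B$ be the indicator of the union of the present cubes. It is stationary, with mean $\mu\le1/2$.

Let $\operatorname{dist}(F,E)=t\ge1$. Deleting the cubes that meet $E$ makes $B_F$ independent of $B_E$. It changes $B_F$ with probability at most
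$$
|F|\sum_{m>t}c_0m^{-\theta-1}\le A|F|t^{-\theta}.
$$
Thus (9) defines a model in $\mathcal P_\infty$ that depends on neither $n$ nor $\tau$.

Let $L\ge1$ be a large constant and $m_0=\lceil(LN\tau)^{1/d}\rceil$. For $\tau_0$ small, $m_0\le n/4$. Let $\mathcal C$ be the family of cubes contained in $\mathcal I_n$ with side in $[m_0,2m_0]$, and let $\lambda$ be the sum of their probabilities. Then
$$
cN^{-q}\tau^{-q-1}\le\lambda\le2c_0N(N\tau)^{-q-1}\le\tfrac12 .
$$
So no member of $\mathcal C$ is present with probability at least $1/2$, and exactly one is present with probability at least $\lambda/2$.

Condition on $Q$ being the only member present. The field outside $Q$ then has the same law as it has given that no member is present. By (4) and Chebyshev's inequality, $\sum_{i\in\mathcal I_n\setminus Q}(B_i-\mu)\ge-C_2\sqrt N$ with conditional probability at least $1/2$, where $C_2$ does not depend on $L$. On this event,
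$$
\frac1N\sum_{i\in\mathcal I_n}(B_i-\mu)\ge\frac{L\tau}2-C_2\tau>5\tau
$$
for $L$ large. The matrix entry of $\Lambda_n-\Lambda$ along $e_1$ or $f_1$ then exceeds $\tau$. This happens with probability at least $\lambda/4$, which proves Theorem 2.

In the same model, a cube with side in $[2n,3n]$ covers $\mathcal I_n$ with probability at least $cN^{-q}$. On that event the data have the law of the i.i.d. model $B\equiv1$, whose parameter is more than $1/10$ away from the true one. An estimator that is consistent in the i.i.d. model is within $1/20$ of that parameter with conditional probability tending to one. This proves Proposition 1. ∎

### 5.5 Proof of Theorem 3

*Upper bounds.* Enumerate the cubes of Section 2 as $Q_1,\dots,Q_K$. They are at mutual distance at least $\ell$, and each has $V\ge4^{-d}N/K$ sites. Let $\mathcal G_j$ be generated by $Z$ on the first $j$ cubes. By Lemma 4, $\|\widetilde\Lambda_{Q_j}-\Lambda\|\le\tau/3$ outside the event $\mathcal B_j=\{\|S_{Q_j}\|>cV\tau\}$.

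By Lemma 3(b), every $\mathcal E\in\mathcal G_{j-1}$ satisfies
$$
\mathbb P(\mathcal B_j\cap\mathcal E)\le p_0\mathbb P(\mathcal E)+p_1,\qquad p_0=\frac{CK}{N\tau^2},\quad p_1=C\Big(\frac KN\Big)^q\tau^{-\kappa}.
$$
Apply this to $\mathcal E_j=\{\mathbb P(\mathcal B_j\mid\mathcal G_{j-1})>2p_0\}$. Since $p_0\mathbb P(\mathcal E_j)\le\frac12\mathbb P(\mathcal B_j\cap\mathcal E_j)$, we obtain
$$
\mathbb P(\mathcal B_j\cap\mathcal E_j)\le2p_1,\qquad \mathbb P(\mathcal B_j\setminus\mathcal E_j\mid\mathcal G_{j-1})\le2p_0 .
$$

Suppose that fewer than $K/2$ of the $\mathcal B_j$ occur. Then the selected ball has radius at most $2\tau/3$ and contains an estimate within $\tau/3$ of $\Lambda$. Hence $\|\Lambda_n^{(K)}-\Lambda\|\le\tau$.

Otherwise, at least $K/4$ of the events $\mathcal B_j\cap\mathcal E_j$ occur, or at least $K/4$ of the events $\mathcal B_j\setminus\mathcal E_j$ do. The first case has probability at most $8p_1$, by Markov's inequality. The second has probability at most $2^K(2p_0)^{K/4}$, by successive conditioning and a union bound. This proves (2).

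If $\tau\ge N^{-1/2+a}$, fix $K\ge2q/a$. The first term of (2) is then $O(N^{-q})$, which gives the bound without a logarithm. For (3), take the largest $d$-th power $K$ not exceeding
$$
\min\{N\tau^2/(eC),\ 2^{d+2}q\log N\},
$$
with $C$ as in (2). The first term of (2) is then at most $e^{-K/4}\le e^{-cN\tau^2}+N^{-q}$. If either choice of $K$ is unavailable, then $n$ or $N\tau^2$ is bounded, and the claim holds after enlarging the constant.

*Lower bound.* By (11), it remains to prove $R_\infty^*(\tau)\ge cN^{-q}\tau^{-\kappa}$. Put
$$
m=\lceil n\tau^{1/(\theta+d)}\rceil\le n,\qquad M=(2m+1)^d,\qquad \eta=40\tau N/M .
$$
Then $m^d\asymp N\tau^{1/(q+1)}$, and $\eta\le40\tau^{q/(q+1)}\le1/2$ for $\tau_0$ small.

Let $(\omega_z)$ be i.i.d. $\mathrm{Ber}(1/N)$. Given $\omega$, let the $B_i^*$ be independent Bernoulli variables with parameters
$$
\beta_i=\tfrac12\prod_{\|z-i\|\le m}(1-\eta\omega_z).
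$$
This field is stationary and $2m$-dependent. Its mean $\mu=\frac12(1-\eta/N)^M$ satisfies
$$
10\tau\le\tfrac12-\mu\le20\tau .
$$
With probability at least $(1-1/N)^{3^dN}\ge c$, all the $\omega_z$ within distance $m$ of $\mathcal I_n$ vanish. Consequently
$$
\mathcal L(B^*_{\mathcal I_n})\ge c\,\mathrm{Ber}(1/2)^{\mathcal I_n}. \tag{13}
$$

We check the hypotheses of Lemma 5 with $k=\infty$. Since $\beta_i\le1/2$, we have $\mathbb E|\beta_i-\mu|\le2(\frac12-\mu)\le40\tau$. Conditioning on $\omega$ and using convexity shows that we may take $u=40\tau$.

To find $w$, write
$$
\beta_i=\mu\prod_{\|z-i\|\le m}\sigma_z,\qquad \sigma_z=\frac{1-\eta\omega_z}{1-\eta/N}.
$$
The $\sigma_z$ are independent, with mean $1$ and variance at most $4\eta^2/N$. They lie in the interval $[1/2,(1-\eta/N)^{-1}]$, and all the parameters are at most $1/2$ whenever the factors lie in this interval.

Replace the $\sigma_z$ by $1$, one at a time. Fix $z$ and the values of the other factors. Let $P_\sigma$ be the law of $B_F^*$ when $\sigma_z=\sigma$, and let $F_z=\{i\in F:\|i-z\|\le m\}$. Each factor of $P_\sigma$ is affine in $\sigma$, so
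$$
\partial_\sigma^2P_\sigma=P_\sigma\Big[\Big(\sum_{i\in F_z}g_i\Big)^2-\sum_{i\in F_z}g_i^2\Big],
$$
where $g_i$ is the score of the $i$-th factor. Under $P_\sigma$ the scores are independent and centered, and
$$
\mathbb Eg_i^2=\frac{\beta_i}{\sigma^2(1-\beta_i)}\le4,
$$
where $\beta_i$ denotes the current parameter. Thus $\|\partial_\sigma^2P_\sigma\|_1\le8|F_z|$.

Expand about $\sigma=1$ and average over $\sigma_z$. The linear term vanishes, so the replacement changes the law by at most $8|F_z|\eta^2/N$ in total variation. Since $\sum_z|F_z|=M|F|$, we may take
$$
w=8M\eta^2/N=320\,\tau\eta\le C\tau^{\kappa}.
$$

Choose $\delta=c_1N^{-q}\tau^{-\kappa}$. As $\kappa\le2q$ and $N\tau^2\ge1$, we have $\delta\le c_1$. Moreover
$$
\delta u=40c_1N^{-q}\tau^{-q/(q+1)}\le Cc_1m^{-\theta},\qquad \delta w\le Cc_1n^{-\theta}.
$$
So Lemma 5 applies for $c_1$ small. By (13), it gives a model in $\mathcal P_\infty$ with $\mu\le\frac12-10\tau$ and $\mathcal L(B_{\mathcal I_n})\ge c\delta\,\mathrm{Ber}(1/2)^{\mathcal I_n}$. Comparing it with the i.i.d. $\mathrm{Ber}(1/2)$ field in (10) yields $R_\infty^*(\tau)\ge c\delta$. ∎

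### 5.6 Proof of Theorem 4

Put $s=\nu/2$ and $\chi=2q-s(q-1)$. By hypothesis $\chi\neq0$, and
$$
2q+\frac{\chi}{s-1}=\frac{\nu(q+1)}{\nu-2}. \tag{14}
$$
In the models leading to (12), the $L^s$ norm of $\|X_i\|_H^2$ is at most $T\mu^{1/s}/4+1/3\le1$. They therefore satisfy the moment condition. The lower bound follows from (12) and (14), with $T=1$ if $\chi<0$ and $T=(40\tau)^{-1/(s-1)}$ if $\chi>0$.

For the upper bound it suffices to treat $\Gamma$. Put $W_i=X_i\otimes X_i$ and use the Hilbert–Schmidt norm, so that $\mathbb E\|W_i\|^s\le1$. With $T=(2/\tau)^{1/(s-1)}$, the bias of $\Gamma_{n,T}$ is at most $T^{1-s}=\tau/2$.

Let $l_*=\lceil\log_2T\rceil$. Split the truncated variable into
$$
W_i^{(0)}=W_i\mathbf 1\{\|W_i\|\le1\},\qquad W_i^{(l)}=W_i\mathbf 1\{2^{l-1}<\|W_i\|\le\min(2^l,T)\}\quad(1\le l\le l_*).
$$
The variables $\xi_i^{(l)}=2^{-l-1}(W_i^{(l)}-\mathbb EW_i^{(l)})$ have norm at most $1$, and $\mathbb E\|\xi_i^{(l)}\|\le p_l:=\min\{1,2^{-(l-1)s}\}$.

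Take positive weights $a_l$ with sum at most $1$, and put $y_l=2^{-s-2-l}a_lN\tau$. Since $2^l\le2T$, we have $y_l\le p_lN$. If $\|\sum_i\xi_i^{(l)}\|\le y_l$ for every $l$, then $\|\Gamma_{n,T}-\mathbb E\Gamma_{n,T}\|\le\tau/2$. Lemma 2 therefore gives
$$
\mathbb P\big(\|\Gamma_{n,T}-\Gamma\|>\tau\big)\le C\sum_{l=0}^{l_*}p_l^{q-1}\Big(\frac N{y_l^2}\Big)^q\le C(N\tau^2)^{-q}\sum_{l=0}^{l_*}2^{l\chi}a_l^{-2q}.
$$
If $\chi<0$, take $a_l=\frac12(l+1)^{-2}$, and the last sum is bounded. If $\chi>0$, take $a_l=\frac12(l_*-l+1)^{-2}$, and it is at most $CT^\chi$. By (14), this is the stated upper bound. ∎
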